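# Limits of Multi-View Local Refinement: Among Monotone Norms, Only Weighted Maxima Preserve Nearest-Neighbor Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Local refinement corrects predicted probabilities with the labels of nearby calibration samples. For inputs with several views, Wang, Yu and Ming find these samples by concatenating the views. We characterize the continuous monotone fusions of view distances that keep nearest-neighbor estimation consistent for every distribution on views of σ-finite Nagata dimension. Among monotone norms, only weighted maxima qualify. For two infinite-dimensional views that each give a consistent estimate, unwhitened concatenation can converge to the wrong answer on all but an arbitrarily small part of the population. The smallest worst-case hubness of these fusions is exactly a Ramsey number minus one. Two alternatives to joint distances fail already for two real-valued views with a singular joint law. No fixed monotone fusion of neighbor ranks gives universally consistent label frequencies, and no rule that reads only a prescribed $o(n)$ entries of each view's neighbor list is universally consistent.

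## 1 Introduction

A classifier can be reliable on average and still unreliable in parts of its feature space. Local Adaptive Probability Estimation (LAPE) of Wang, Yu and Ming (2026) addresses this by mixing an anchor prediction with the label frequencies of neighboring calibration samples. Its authors prove consistency for Euclidean features under density, Lipschitz and positivity assumptions. Their multi-view extension, Cascade Feature Augmentation Fusion (CFAF), applies LAPE to concatenated features. They leave more robust retrieval metrics to future work.

Ideally, a multi-view guarantee would require only that each view be suitable for nearest-neighbor estimation. It would assume nothing about the ambient dimension or the dependence between views. This leads to the question: *which ways of combining views preserve the consistency that each view has on its own?*

We answer it completely for continuous monotone functions of the view distances. We then rule out two common ways of avoiding a joint distance. Our contributions are the following.

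1. We show that a fusion preserves consistency exactly when one combinatorial quantity, its width, is finite. Concatenation has infinite width, and in infinite dimension it can spoil even an exact anchor.
2. We show that the maximum has the smallest worst-case hubness among these fusions, and we identify its value. For a fixed number of Euclidean views of bounded hubness, the worst case for concatenation lies between linear and polynomial in the dimension.
3. We prove that no fixed monotone rank fusion gives universally consistent label frequencies on the unit square.
4. We prove that any rule restricted to separate neighbor lists of length $o(n)$ can be asymptotically no better than a constant forecast, even for Lipschitz class probabilities.

## 2 Preliminary

### 2.1 Problem Setup

An input $X=(X^1,\dots,X^R)$ has law $\mu$ on a product of separable metric spaces $(\mathcal X_r,d_r)$, called *views*. Its label $Y\in[K]$ has conditional probability vector $p(X)$. The calibration samples $(X_i,Y_i)$, $i\in[n]$, and the query $(X,Y)$ are i.i.d.

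A retrieval rule orders the calibration inputs as $X_{(1)},X_{(2)},\dots$ without using labels. Ties are broken by independent uniform marks. The *local frequency* is
$$\tilde p_m=\frac{\sum_{i\le m}e_{Y_{(i)}}+\mathbf 1/K}{m+1},$$
where $e_k$ is the $k$-th basis vector. Its leave-one-out version $\tilde p_{m,-i}$ omits the $i$-th term and divides by $m$.

Let $\pi$ be the anchor, $M=\lfloor\sqrt n/2\rfloor$ and $\mathcal M=\{\lfloor\sqrt n/10\rfloor,\dots,M\}$. LAPE chooses a minimizer $(m^*,\alpha^*)\in\mathcal M\times[0,1]$ of
$$J(m,\alpha)=-\sum_{i\le m}\kappa_i^{(m)}\log\big[(1-\alpha)\pi(X_{(i)})+\alpha\tilde p_{m,-i}\big]_{Y_{(i)}}$$
and returns $\hat p=(1-\alpha^*)\pi(X)+\alpha^*\tilde p_{m^*}$. The weights sum to one and are proportional to $\exp(-d_{(i)}^2/d_{(M)}^2)$, where $d_{(i)}$ is the $i$-th retrieval distance and $0/0=0$. Hence $\kappa_i^{(m)}\le e/m$.

Statements about $\hat p$ use the following part of the assumptions of Wang et al.

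**Assumption 2.1.** The anchor is a fixed measurable function, and all coordinates of $p$ and $\pi$ are at least some $\delta>0$.

An estimate is *consistent* if its distance to $p(X)$ tends to zero in probability. Throughout, $m_n\to\infty$ and $m_n/n\to0$.

For Hilbert-space views, CFAF retrieves by $(\sum_r d_r^2)^{1/2}$. We regard any standardization within a view as fixed and included in $d_r$. We do not treat CFAF's optional joint whitening.

### 2.2 Motivation

Two finite configurations contain the main ideas. Recall that a metric is an *ultrametric* if $d(x,y)\le\max\{d(x,z),d(y,z)\}$ always holds. Every separable ultrametric space embeds isometrically in Hilbert space (Timan and Vestfrid, 1983).

**Observation 1.** On points $o,x_1,\dots,x_N$, let $d_1(x_i,o)=i$ and $d_1(x_i,x_j)=\max\{i,j\}$ for $i\ne j$. Define $d_2$ in the same way with the indices reversed. Both are ultrametrics, so in neither view do two points share a unique nearest neighbor. For $i<j$, the distance vector between $x_i$ and $x_j$ is $(j,N+1-i)$, which is longer than both $(i,N+1-i)$ and $(j,N+1-j)$. After concatenation, $o$ is the unique nearest neighbor of all $N$ points.

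**Observation 2.** Give point $i$ the real features $4^i$ and $-4^{-i}$. Both features order the points identically. Yet the first neighbor list of $i$ begins with all $j<i$, while the second begins with all $j>i$.

To obtain inconsistency, we make such configurations govern retrieval at every large sample size under one fixed distribution.

## 3 Fusion of View Distances

A *fusion function* is a continuous, coordinatewise nondecreasing $F:[0,\infty)^R\to[0,\infty)$ that vanishes exactly at the origin. It retrieves by
$$d_F(x,y)=F\big(d_1(x^1,y^1),\dots,d_R(x^R,y^R)\big).$$
We do not require the triangle inequality for $d_F$.

**Width.** Write $a\vee b$ for the coordinatewise maximum. Let $b_\tau(F)$ be the supremum of all $N$ for which some $a_1,\dots,a_N\in[0,\tau]^R$ satisfy
$$F(a_i\vee a_j)>\max\{F(a_i),F(a_j)\}\qquad(i\ne j).\tag{1}$$
We say that $F$ has *finite width* if $b_\tau(F)<\infty$ for some $\tau>0$.

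**Hubs.** Points $x_1,\dots,x_N$ form a *hub family* with hub $o$ if
$$d(x_i,x_j)>\max\{d(x_i,o),d(x_j,o)\}\qquad(i\ne j).$$
The *hub number* of a space is the supremum of such $N$. It is $1$ for ultrametric spaces, $2$ for the line, and exponential in $D$ for $\mathbb R^D$.

A space is *regular* if it is a countable union of Borel sets $H$ with the following property. For some $s<\infty$ and $\varrho>0$ depending on $H$, every hub family whose members lie in $H$ at distance less than $\varrho$ from the hub has at most $s$ members. For metric spaces this is σ-finite Nagata dimension. Among complete separable spaces, it characterizes universal consistency of the nearest-neighbor classifier (Collins et al., 2020; Pestov, 2025). Our proofs do not use that equivalence.

**Capture.** Retrieval is *captured* by a set $A$ if, given $X\notin A$, the fraction of the first $m_n$ retrieved points that lie in $A$ tends to one in probability. If $p=q'$ on $A$ and $p=q\ne q'$ elsewhere, the local frequency then converges to the wrong value outside $A$.

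## 4 Extension to Ranks and Separate Lists

One can avoid a joint distance by searching each view separately. Here we take two real-valued views and binary labels, and $p$ denotes the probability of class 1. Let $\mathrm{rk}_r(i)$ be the rank of $|X_i^r-X^r|$ among the $n$ distances in view $r$.

A *rank fusion* is a deterministic sequence of total orders on $[n]^2$, each extending the coordinatewise order. It retrieves the samples whose pairs $(\mathrm{rk}_1(i),\mathrm{rk}_2(i))$ come first. With lexicographic tie-breaking, examples include the Borda count, the maximum rank and reciprocal rank fusion.

A *list rule of depth $L_n$* is any possibly randomized function of the query and the two lists
$$\{(i,X_i^r,Y_i):\mathrm{rk}_r(i)\le L_n\},\qquad r=1,2.$$
It may use distances, match samples across lists, and tune itself on the listed labels. It cannot look up a sample's coordinate in a view whose list omits that sample.

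## 5 Theoretical Results

All proofs are in Appendix B.

**Theorem 5.1 (Characterization).** *Let $F$ be a fusion function.*

*(a) If $F$ has finite width, then $\tilde p_{m_n}$ is consistent for all regular views and every law of $(X,Y)$. Under Assumption 2.1, so is $\hat p$.*

*(b) Otherwise, for every sequence $m_n$ and every $\eta\in(0,1)$, there are compact ultrametric views and a law $\mu$ under which retrieval is captured by a set of probability $\eta$. Under this law, each view determines the whole input.*

**Corollary 5.2 (Homogeneous fusions).** *A positively homogeneous fusion function has finite width if and only if*
$$F(t)=\min_{l\le k}\ \max_{r\le R}\ t_r/c_{l,r}\tag{2}$$
*for some finite $k$ and positive constants $c_{l,r}$. A monotone norm has finite width if and only if it is a weighted maximum.*

**Corollary 5.3 (Failure of CFAF).** *Let $\eta\in(0,1)$, and let $q\ne q'$ be probability vectors with positive entries. There are two compact views in infinite-dimensional Hilbert space, and a law with $p=q'$ on a set $A$ of probability $\eta$ and $p=q$ elsewhere, such that:*

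1. *LAPE on either view is consistent for every anchor satisfying Assumption 2.1.*
2. *With the anchor $\pi\equiv q$, CFAF converges in probability to $q'$ given $X\notin A$.*
3. *If $K=2$ and $q'=(\frac12,\frac12)$, CFAF is inconsistent even with the exact anchor $\pi=p$.*

In finite dimension, concatenated features remain regular, and the effect of fusion appears in the hub number. Let $\mathrm{Ram}(k_1,\dots,k_R)$ be the least $N$ such that every $R$-coloring of the pairs of an $N$-set has, for some $r$, a $k_r$-clique of color $r$.

**Theorem 5.4 (Hub numbers).** *Let $R\ge2$.*

*(a) For every fusion function and all positive integers $s_r$, there are finite Euclidean views with hub numbers at most $s_1,\dots,s_R$ whose fused hub number is at least*
$$\mathrm{Ram}(s_1+1,\dots,s_R+1)-1.$$
*For a weighted maximum, this is also an upper bound over all views with those hub numbers.*

*(b) If Euclidean views of total dimension $D$ have hub numbers at most $s$, their concatenation has hub number at most*
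$$\Big(Rs+2D\big\lceil2(R-1)\sqrt D\,\big\rceil^{R-1}\Big)^{Rs}.$$
*It can be at least $\lfloor D/2\rfloor$ already for $R=2$ and $s=1$.*

For three views of hub number $2$, the value in (a) is $16$ (Greenwood and Gleason, 1955). For two views of hub number $s$, it is exponential in $s$ (Erdős, 1947).

**Theorem 5.5 (Rank fusion).** *Suppose that a rank fusion makes $\tilde p_{m_n}$ consistent whenever $X$ is uniform on $[0,1]^2$ and $p$ is a polynomial with values in $[\frac14,\frac34]$. Then, for every $\eta\in(0,1)$, there is a law on $[0,1]^2$ under which it is captured by a set of probability $\eta$. Hence no rank fusion makes $\tilde p_{m_n}$ consistent for all distributions on the square.*

**Theorem 5.6 (Separate lists).** *Let $1\le L_n=o(n)$ and $\delta\in(0,\frac12)$. There are laws $P_+$ and $P_-$ with a common, compactly supported feature law on $\mathbb R^2$, and with Lipschitz class probabilities $p_\pm\in\{\delta,1-\delta\}$ on that support, such that every list rule $g_n$ of depth $L_n$ satisfies*
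$$\liminf_{n\to\infty}\ \frac12\sum_{\pm}\mathbb E_\pm|g_n-p_\pm(X)|\ \ge\ \frac12-\delta .$$

The right side is the error of the constant forecast $\frac12$. Retrieval in the joint plane is consistent for both laws. Thus Theorem 5.6 supports the decision of Wang et al. to search a joint space, while Theorem 5.1 limits how that space should be built.

**Geometric Interpretation.** The unit ball of (2) is a staircase with finitely many corners. A round ball has infinitely many incomparable boundary points, and each can place another group of queries next to the same hub. A small change repairs this. If $F$ is positively homogeneous, its compact unit ball can be covered by finitely many boxes $[0,c_l]$ with $c_l$ positive and $F(c_l)\le1+\varepsilon$. Hence concatenation is within a factor $1+\varepsilon$ of a fusion that preserves consistency.

## 6 Conclusion

Finite width is the exact condition under which a fusion function inherits consistency from regular views. Weighted maxima satisfy it and have optimal worst-case hubness. Concatenation, fixed rank fusions and truncated separate lists have no such guarantee.

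**Limitation.** Our counterexamples violate the density assumption of Wang et al., so they do not contradict their theorem. Learned fusion functions, joint whitening and adaptive uses of complete rankings are not covered. The exponent in Theorem 5.4(b) is not determined.

## A Related Work

**Nearest-neighbor consistency.** Stone (1977) proved universal consistency in Euclidean space. Cérou and Guyader (2006) derived consistency from differentiation of measures, and we follow their route in Theorem 5.1(a). Counterexamples built from trees with heavy atoms go back to Preiss; see Preiss (1983), Collins et al. (2020) and Pestov (2025). Other learning rules are consistent in every separable metric space (Hanneke et al., 2021), so the obstacles found here concern retrieval rather than learnability.

**Products of metric spaces.** This is the closest earlier work. Le Donne and Rigot (2019) show that maximum products preserve the weak Besicovitch covering property, and that some $\ell_p$ products do not. Our coloring argument extends theirs, so the upper bound in Theorem 5.4(a) is essentially due to them. Collins et al. (2020) give spaces of Nagata dimensions $0$ and $1$ whose $\ell_1$ sum has infinite Nagata dimension. Observation 1 is a variant of that example. The rank argument in Theorem 5.4(b) is of the type surveyed by Alon (2009).

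**Merging ranked lists.** Reciprocal rank fusion is due to Cormack et al. (2009). Fagin (1999) shows that two independent rankings meet at depth of order $\sqrt n$. In Theorem 5.6, dependent views keep their lists disjoint to any prescribed depth $o(n)$.

**Position of this work.** It was known that particular products can behave badly. To our knowledge, the criterion for all fusion functions, the matching Ramsey lower bound, the polynomial bound for concatenation, and Theorems 5.5 and 5.6 are new. Our constructions also fail along the whole sequence of sample sizes, for any prescribed $m_n$ or $L_n$.

## B Technical Proofs

### B.1 Notations

We write $B(x,u)=\{y:d_F(x,y)<u\}$. "With high probability" means with probability tending to one.

In a rooted tree, a node $v$ has depth $|v|$ and ordered children $v1,\dots,vN_v$. Infinite branches are ordered lexicographically. Let $\nu$ be the law of the branch obtained by choosing children uniformly, and let $w_v$ be the probability that it passes through $v$.

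### B.2 Preliminary Lemmas

The first lemma reduces both estimators to a property of the retrieved inputs. The query may have any law independent of the sample.

**Lemma B.1 (Limit of the refinement).** *Let $q=q(X)$ be a probability vector. If $m_n^{-1}\sum_{i\le m_n}\|p(X_{(i)})-q\|\to0$ in probability, then $\tilde p_{m_n}-q\to0$ in probability.*

*Suppose in addition that $m_n=M$, that Assumption 2.1 holds, that $q\ge\delta\mathbf 1$, and that $M^{-1}\sum_{i\le M}\|\pi(X_{(i)})-\pi(X)\|\to0$ in probability. Then $\hat p-q\to0$ in probability.*

*Proof.* Given the inputs and marks, the labels are independent. Chebyshev's inequality gives the first claim.

For the second, all weights are $O(1/M)$. Hoeffding's inequality and a union bound over $\mathcal M$ show that $\tilde p_m$ and $\sum_i\kappa_i^{(m)}e_{Y_{(i)}}$ equal $q+o_P(1)$ uniformly in $m$. So does every $\tilde p_{m,-i}$, which is within $O(1/m)$ of $\tilde p_m$.

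Put $q_\alpha=(1-\alpha)\pi(X)+\alpha q$. The logarithm is Lipschitz on $[\delta/2,1]$, so
$$\sup_{m,\alpha}\Big|J(m,\alpha)+\sum_kq_k\log q_{\alpha,k}\Big|=o_P(1).$$
Comparing the minimizer with $\alpha=1$ gives $\mathrm{KL}(q\,\|\,q_{\alpha^*})=o_P(1)$. Pinsker's inequality and $\hat p=q_{\alpha^*}+o_P(1)$ finish the proof. ∎

The next lemma is the usual covering argument, written without the triangle inequality.

**Lemma B.2 (Maximal inequality).** *Let $H,s,\varrho$ be as in the definition of regularity, for $d_F$. Let $f\ge0$ be bounded and measurable, and let $t>0$. Let $E$ be the set of $x\in H$ such that $\int_{B(x,u)}f\,d\mu>t\,\mu(B(x,u))$ for some $u<\varrho$. Then $\mu(E)\le (s/t)\int f\,d\mu$.*

*Proof.* Both sides of the defining inequality are left-continuous in $u$. For $x\in E$ we can therefore choose a working radius whose sphere is $\mu$-null. By continuity of $d_F$, that radius also works near $x$. Separability gives $E=\bigcup_jE_j$, where $E_j$ is the set of points of $H$ at which a fixed radius $u_j$ works.

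Take finitely many $E_j$ in decreasing order of radius. From each in turn, remove the points already covered and choose a maximal subset of the remainder with pairwise distances at least $u_j$. Add the balls of radius $u_j$ around its points. By separability there are countably many balls, and they cover the chosen sets.

Any two centers are at least the larger of their radii apart. Thus the centers of the balls containing a point $o$ form a hub family with hub $o$, and there are at most $s$ of them. Hence
$$\sum_B\mu(B)\le t^{-1}\sum_B\int_Bf\,d\mu\le (s/t)\int f\,d\mu .$$
Let the number of chosen sets increase. ∎

All our counterexamples use the following tree. At each sample size, most queries lie in a node that is much heavier than the retrieved neighborhood, but whose children are individually too light to be sampled.

**Lemma B.3 (A tree for all sample sizes).** *Let $1\le L_n=o(n)$. There are a tree with $4\le N_v<\infty$, integers $k=k(n)\to\infty$, and sets $\mathcal F_n$ of nodes, none an ancestor of another, such that $\sum_{v\in\mathcal F_n}w_v\to1$ and*
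$$2^{-|v|-1}w_v\ge kL_n/n,\qquad N_v\ge kn\qquad(v\in\mathcal F_n).\tag{3}$$

*Proof.* Build the nodes $v_1,v_2,\dots$ in breadth-first order, and set $n_0=3$. At stage $k$, the nodes $v_1,\dots,v_{k-1}$ have received their children. Let $\mathcal L_k$ be the finite set of current leaves, which contains $v_k$. Choose $n_k>n_{k-1}$ so that the first inequality in (3) holds for all $v\in\mathcal L_k$ and $n\ge n_k$. Give $v_k$ exactly $kn_k$ children.

For $n_k\le n<n_{k+1}$, put $\mathcal F_n=\mathcal L_k\setminus\{v_k\}$. Each member is some $v_j$ with $j>k$, so it has $jn_j\ge kn$ children. The total weight is $1-w_{v_k}$, which tends to one because $|v_k|\to\infty$. ∎

**Lemma B.4 (One-sided embeddings).** *For this tree there are continuous increasing injections $\phi_1,\phi_2$ from the branches into $[0,1]$ with the following properties.*

*(a) Let $\omega$ pass through $vi$. Distance from $\phi_1(\omega)$ strictly orders four groups of branches: those through $vi$, those through earlier children of $v$, those through later children of $v$, and all others. For $\phi_2$, the two middle groups are exchanged.*

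*(b) Draw $\omega$ and $n$ sample branches independently from $\nu$. Retain each sample branch independently with probability $\frac12$. With high probability, $\omega$ passes through a child $vi$ of some $v\in\mathcal F_n$, no sample branch passes through $vi$, and each middle group contains at least $L_n$ retained branches.*

*Proof.* (a) Assign $[0,1]$ to the root. If $v$ has interval $[c,c+\lambda]$, assign $c+\Lambda[\frac34,1]$ to $vi$, where $\Lambda=\lambda4^{i-N_v}$. Let $\phi_1(\omega)$ be the common point of the intervals along $\omega$.

The interval of $vi$ has length $\Lambda/4$. Its points are at distance between $\Lambda/2$ and $\Lambda$ from earlier siblings, and at least $2\Lambda$ from later ones. By induction on depth, every branch avoiding a node is farther from that node's interval than the interval's length. This gives the order. For $\phi_2$, use the mirror assignment $c+\lambda-\lambda4^{1-i}[\frac34,1]$.

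(b) Given $v\in\mathcal F_n$, the index $i$ is uniform. With probability $1-O(k^{-1/2})$, both middle groups have mass at least $w_v/\sqrt k\ge\sqrt k\,L_n/n$. Their retained counts are then binomial with means at least $\sqrt k\,L_n/2$, and exceed $L_n$ with high probability. The expected number of sample branches through $vi$ is at most $n/N_v\le1/k$. ∎

### B.3 Proof of Theorem 5.1

**Step 1: Finite width makes the product regular.** Let $b=b_\tau(F)<\infty$. Choose one piece $H_r$ of each view, with constants $s_r,\varrho_r$. Put $\tau'=\min\{\tau,\varrho_1,\dots,\varrho_R\}$ and $\varrho=\min_rF(\tau'e_r)$. Then $F(t)<\varrho$ implies $\max_rt_r<\tau'$.

Consider a hub family $x_1,\dots,x_N\in\prod_rH_r$ at fused distance less than $\varrho$ from its hub. Let $a_i$ be the vector of view distances from $x_i$ to the hub. Color $\{i,j\}$ by the least $r$ with
$$d_r(x_i^r,x_j^r)>\max\{a_{i,r},a_{j,r}\},$$
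and by $0$ if there is none.

A clique of color $r\ge1$ is a hub family in view $r$, so it has at most $s_r$ members. For a pair of color $0$,
$$F(a_i\vee a_j)\ge d_F(x_i,x_j)>\max\{F(a_i),F(a_j)\},$$
so cliques of color $0$ have at most $b$ members. Therefore
$$N<\mathrm{Ram}(s_1+1,\dots,s_R+1,b+1).\tag{4}$$
Countably many sets $\prod_rH_r$ cover the product, so it is regular.

**Step 2: Regularity gives consistency.** For bounded measurable $f$ and $x$ in the support of $\mu$, let $\Omega f(x)$ be the upper limit, as $u\downarrow0$, of the average of $|f-f(x)|$ over $B(x,u)$. For bounded continuous $g$ we have $\Omega f\le\Omega(f-g)$. On each piece $H$, Lemma B.2 and Markov's inequality give
$$\mu\{x\in H:\Omega f(x)>2t\}\le(s+1)\|f-g\|_{L^1(\mu)}/t .$$
Such $g$ are dense in $L^1(\mu)$, so $\Omega f=0$ almost everywhere. The same limit holds for closed balls, which are decreasing intersections of open ones.

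Fix such an $x$. Its $(m_n+1)$-th neighbor distance $u$ tends to zero in probability. Condition on $u$ and that neighbor's mark. The first $m_n$ neighbors, taken in random order, are then i.i.d. from a mixture of the normalized restrictions of $\mu$ to the open and closed balls of radius $u$. Dominated convergence gives
$$\mathbb E\,\frac1{m_n}\sum_{i\le m_n}|f(X_{(i)})-f(X)|\to0 .$$
Apply this to the coordinates of $p$ and $\pi$, and use Lemma B.1 with $q=p(X)$. This proves (a).

**Step 3: Construction of the views for (b).** Take the tree of Lemma B.3 with $L_n=m_n$. Let $T$ consist of its branches and one extra point $o_v$ for each node. Let $T_v$ consist of the branches through $v$ and the extra points of $v$ and its descendants.

Set $\tau_{\rm root}=1$. Given $\tau_v$, choose $a_{v,1},\dots,a_{v,N_v}\in(0,\tau_v]^R$ satisfying (1). Positive coordinates can be arranged because (1) is an open condition. Then choose $\tau_{vi}>0$ with
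$$2\tau_{vi}\mathbf 1\le a_{v,i},\qquad F(\tau_{vi}\mathbf 1)<F(a_{v,i}).$$
For $x\in T_{vi}$ and $y\in T_{vj}$ with $i\ne j$, define
$$(d_r(x,o_v))_r=a_{v,i},\qquad(d_r(x,y))_r=a_{v,i}\vee a_{v,j}.$$
This defines all distances, and $T_v$ has diameter at most $\tau_v$ in every view.

To check the ultrametric inequality, take three distinct points and the smallest $T_v$ containing them. Regard $\{o_v\}$ as an additional part with vector $0$. If the points lie in three different parts, their distances are pairwise maxima of three numbers, and the inequality holds. Otherwise two lie in one $T_{vi}$. They are at most $\tau_{vi}$ apart and have the same larger distance from the third.

Each view is compact. Indeed, finite branching implies that every sequence either repeats some $o_v$ infinitely often or has a subsequence converging to a branch.

**Step 4: Capture.** Give the branches the measure $(1-\eta)\nu$, and give $o_v$ the mass $\eta2^{-|v|-1}w_v$. Let $X=(\xi,\dots,\xi)$, where $\xi$ has this law. The set $A$ of extra points has probability $\eta$, and $T_v$ has probability at most $w_v$.

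Let the query be a branch through $vi$. Its fused distance to $o_v$ is $F(a_{v,i})$. Points in other children of $v$ are strictly farther, by (1). Points outside $T_v$ have fused distance greater than $F(\tau_v\mathbf 1)\ge F(a_{v,i})$. Thus $o_v$ is the unique closest point outside $T_{vi}$.

Given $X\notin A$, with high probability we can take $v\in\mathcal F_n$. By (3), the expected number of samples in $T_{vi}$ is at most $1/k$. The number at $o_v$ is binomial with mean at least $\eta km_n$. Hence, with high probability, all $m_n$ retrieved inputs equal $o_v$. ∎

### B.4 Proofs of the Corollaries

*Proof of Corollary 5.2.* Suppose that (2) holds. Among any $k+1$ vectors, two share a minimizing index $l$, and these two violate (1).

Conversely, $S=\{F\le1\}$ is compact, and each of its points lies below a maximal point. Distinct maximal points satisfy (1) and can be rescaled into any $[0,\tau]^R$. Finite width therefore gives $S=\bigcup_{l\le k}[0,c_l]$, where the $c_l$ are the maximal points.

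For $\varepsilon\in(0,1)$, continuity gives $(1-\varepsilon)c_l+\gamma\mathbf 1\in S$ for some $\gamma>0$. So some strictly positive $c_{l'}$ dominates $(1-\varepsilon)c_l$. One index $l'$ works for arbitrarily small $\varepsilon$, and maximality gives $c_l=c_{l'}$. Thus every $c_l$ is positive, and homogeneity gives (2).

Finally, suppose that $S$ is convex and $k\ge2$. One box contains $c_1+\varepsilon(c_2-c_1)$ for arbitrarily small $\varepsilon>0$. It contains $c_1$, so it is $[0,c_1]$. This forces $c_2\le c_1$, a contradiction. ∎

*Proof of Corollary 5.3.* Apply Theorem 5.1(b) to the Euclidean norm with $R=2$ and $m_n=M$, and embed the views in Hilbert space. Claim 1 is Theorem 5.1(a) with $R=1$ and $F(t)=t$. Claim 2 is Lemma B.1 with limit $q'$.

For claim 3, condition on $X\notin A$ and on all $M$ retrieved inputs being the same $o_v$. Their weights are equal, their labels are fair coins, and their anchor is $(\frac12,\frac12)$. Let $\frac12+g_m$ be the fraction of class 1 among the first $m$. With $g=g_m$ and $c=1/(2m)$,
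$$J(m,\alpha)=-(\tfrac12+g)\log\big(\tfrac12+\alpha(g-c)\big)-(\tfrac12-g)\log\big(\tfrac12-\alpha(g+c)\big).$$
For $|g|\le\frac14$ and large $n$, this is convex in $\alpha$, and
$$\partial_\alpha J(m,\tfrac12)=-\frac{2\,(g^2-c(1-c))}{(1-c)^2-g^2}.$$
So $\alpha^*>\frac12$ whenever $(2m)^{-1/2}\le g_m\le\frac14$ for all $m\in\mathcal M$. By Donsker's theorem, the lower limit of the probability of this event is at least
$$\mathbb P\big(W_t>\sqrt{2t}\text{ for all }t\in[\tfrac15,1]\big)>0,$$
where $W$ is Brownian motion. On this event, $\|\hat p-q\|\ge\frac12\|q'-q\|-o_P(1)$. ∎

### B.5 Proof of Theorem 5.4

**Step 1: The Ramsey value.** For a weighted maximum, color $0$ never occurs in the proof of (4). This gives the upper bound.

For any $F$, choose $0<c<\min_rF(e_r)$. The compact set $\{F\le c\}$ contains a positive vector, so it has a positive maximal point $a$. Increasing any coordinate of $a$ strictly increases $F$.

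Let $N=\mathrm{Ram}(s_1+1,\dots,s_R+1)-1$. Color the pairs of $x_1,\dots,x_N$ so that color $r$ has no $(s_r+1)$-clique, and add a point $o$. In view $r$, give pairs of color $r$ the distance $(1+\varepsilon)a_r$, and all other pairs the distance $a_r$. For small $\varepsilon$, this perturbed regular simplex is Euclidean.

In view $r$, a hub family with at least two members must be a clique of color $r$. In the fused space, the diagonal copies of $x_1,\dots,x_N$ form a hub family with hub $o$. This proves (a).

**Step 2: Grouping a Euclidean hub family.** Observation 1 gives the lower bound in (b), since $N+1$ points of Hilbert space lie in an $N$-dimensional affine subspace.

For the upper bound, put the hub at the origin and color as in the proof of (4). Let $z_1,z_2,\dots$ be a clique of color $0$ with at least two members, so that every $z_i\ne0$. Put $u_i=\|z_i\|^2$ and $\lambda_{i,r}=\|z_i^r\|^2/u_i$. Expanding the squared distances gives, for $i\ne j$,
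$$\min\{u_i,u_j\}\sum_r\min\{\lambda_{i,r},\lambda_{j,r}\}\ \le\ 2\langle z_i,z_j\rangle\ <\ \min\{u_i,u_j\}.\tag{5}$$
The left inequality uses color $0$, and the right one uses the hub property.

Let $h=\lceil2(R-1)\sqrt D\rceil$, and divide $[0,1]$ into $h$ equal intervals. Group the points by the intervals containing $\lambda_{i,1},\dots,\lambda_{i,R-1}$. Within a group, the sum in (5) is at least $1-\theta$, where $\theta=(R-1)/h\le1/(2\sqrt D)$.

**Step 3: The rank bound.** Suppose that a group contains $2D$ points. On these points define
$$G_{ij}=\frac{2\langle z_i,z_j\rangle}{\sqrt{u_iu_j}},\qquad\Sigma_{ij}=\frac{\min\{u_i,u_j\}}{\sqrt{u_iu_j}}.$$
The matrix $\Sigma$ is a rescaled Brownian covariance, so it is positive semidefinite. By (5), $G=I+\Sigma-E$ with $E_{ii}=0$ and $|E_{ij}|\le\theta$.

The kernel of $G$ has dimension at least $D$, and $y^\top Ey\ge\|y\|^2$ on it. So $E$ has at least $D$ eigenvalues that are at least one. This contradicts $\|E\|_{\rm Frob}^2\le2D(2D-1)\theta^2<D$.

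Cliques of color $0$ therefore have at most $b=2Dh^{R-1}$ members. The multinomial bound of Greenwood and Gleason (1955) gives
$$\mathrm{Ram}(s+1,\dots,s+1,b+1)\le\frac{(Rs+b)!}{(s!)^R\,b!}\le(Rs+b)^{Rs}.\qquad∎$$

### B.6 Proof of Theorem 5.5

**Step 1: Consistency forces both ranks to be small.** Let $X$ be uniform. Averaging over labels and rescaling $p$, the hypothesis gives
$$\mathbb E\Big|\frac1{m_n}\sum_{i\le m_n}f(X_{(i)})-f(X)\Big|\to0$$
for every polynomial $f$. Applying this to the coordinates and their squares yields $\gamma_n:=\mathbb E\,m_n^{-1}\sum_{i\le m_n}\|X_{(i)}-X\|^2\to0$.

Put $\varepsilon_n=\gamma_n^{1/4}+n^{-1/2}$ and $\ell_n=\lceil3n\varepsilon_n\rceil=o(n)$. Only $o_P(m_n)$ retrieved points are farther than $\varepsilon_n$ from $X$. With high probability, each view has at most $\ell_n$ samples within $\varepsilon_n$ of the query. So only $o_P(m_n)$ retrieved rank pairs lie outside $[\ell_n]^2$.

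Let $S_n$ be the first $\lfloor nm_n/2\rfloor$ elements of the order on $[n]^2$. Under the uniform law, the rank pairs form the graph of a uniform permutation. Their number in a fixed set $S\subseteq S_n$ has mean $\lambda=|S|/n$ and variance at most $\lambda+\lambda^2/(n-1)$. It therefore equals $|S|/n+o_P(m_n)$. In particular, with high probability all samples with rank pair in $S_n$ are retrieved. It follows that
$$|S_n\setminus[\ell_n]^2|=\zeta_nnm_n\qquad\text{with }\zeta_n\to0 .$$

Set $L_n=\ell_n+\lceil n\sqrt{\zeta_n}\rceil=o(n)$. The set $S_n$ is closed downward. If $(a,b)\in S_n$ and $b>L_n$, then $a(b-\ell_n)\le\zeta_nnm_n$, so $a\le\sqrt{\zeta_n}\,m_n$. The same holds with the coordinates exchanged. Ranks in one view are distinct. Hence, *for any sample*, at most $2\sqrt{\zeta_n}\,m_n$ rank pairs lie in $S_n\setminus[L_n]^2$.

**Step 2: The distribution.** Use Lemmas B.3 and B.4 with this $L_n$. With probability $1-\eta$, draw $\omega=\omega'$ from $\nu$. With probability $\eta2^{-|v|-1}w_v$ for each node $v$, draw $\omega,\omega'$ independently from $\nu$ conditioned to pass through $v$.

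Let $X=(\phi_1(\omega),\phi_2(\omega'))$ and $A=\{\omega\ne\omega'\}$. Both branches have the atomless law $\nu$, and $A$ has probability $\eta$.

Let the query lie outside $A$, with branch $\omega$. By Lemma B.4, with high probability $\mathrm{rk}_1(i)\le L_n$ implies $\omega_i<\omega$, and $\mathrm{rk}_2(i)\le L_n$ implies $\omega_i'>\omega$. Every sample with rank pair in $[L_n]^2$ then lies in $A$.

**Step 3: Retrieval stays in $S_n$.** Fix a query $x\notin A$ and a constant $C>1$. Since $w_v\le4^{-|v|}$, some node $v$ on its branch satisfies
$$\Gamma:=\eta2^{-|v|-1}/w_v\ge5C^2 .$$
Let $Q_i^r$ be the distribution function of $|X_i^r-x^r|$, evaluated at that distance. For each $r$ these variables are i.i.d. uniform. By Lemma B.4(a), the mixture component indexed by $v$ makes $(Q_i^1,Q_i^2)$ uniform on $[0,w_v]^2$. On that square, the law of the pair therefore dominates $\Gamma$ times Lebesgue measure.

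The empirical distribution function $G_n$ of i.i.d. uniforms satisfies $\mathbb P(\sup_{t>0}G_n(t)/t>C)\le1/C$ (Daniels, 1945). With probability at least $1-2/C$, we thus have $\mathrm{rk}_r(i)\le CnQ_i^r$ for all $i,r$. On this event, sample $i$ has its rank pair in $S_n$ whenever $(Q_i^1,Q_i^2)$ belongs to
$$V_n=\{(s,t):(\lceil Cns\rceil,\lceil Cnt\rceil)\in S_n\cap[\ell_n]^2\}.$$
This set has area $(\frac12-o(1))m_n/(C^2n)$ and eventually lies in $[0,w_v]^2$. Its sample count is binomial with mean at least $2m_n$ for large $n$, so it exceeds $m_n$ with high probability.

Since $C$ is arbitrary, with high probability all retrieved rank pairs lie in $S_n$. Integrating over the query and using Steps 1 and 2, with high probability all but $2\sqrt{\zeta_n}\,m_n$ retrieved points lie in $A$. ∎

### B.7 Proof of Theorem 5.6

**Step 1: The two laws.** Use Lemmas B.3 and B.4 with the given $L_n$. Draw $\omega\sim\nu$ and independent fair bits $B^1,B^2$. Put
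$$X^r=\phi_r(\omega)+3B^r,\qquad p_\pm(X)=\tfrac12\pm(\tfrac12-\delta)(-1)^{B^1+B^2}.$$
The functions $p_\pm$ are constant on four squares at mutual distance at least $2$, so they are Lipschitz.

**Step 2: A coupling.** Draw a query with branch $\omega$ and a sample from $P_+$. Flip $B_i^2$ for every sample with $\omega_i<\omega$, and flip $B_i^1$ for every sample with $\omega_i>\omega$. Keep the labels and the query. Given the branches, the bits remain independent and fair, while every sample's parity changes. The new sample therefore has law $P_-^n$ and is independent of the query.

By Lemma B.4(b), with high probability the query passes through a child $vj$ such that:

- no sample passes through $vj$;
- at least $L_n$ samples in earlier children of $v$ share the query's first bit;
- at least $L_n$ samples in later children of $v$ share its second bit.

The flips preserve this event. On it, Lemma B.4(a) shows that the first list consists of the $L_n$ closest samples from earlier children with matching first bit. Their indices, first coordinates and labels are unchanged by the flips. The same holds for the second list, with later children and the second bit.

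**Step 3: Completing the proof.** With common internal randomness, the rule returns the same value on both samples with high probability. Since $|p_+(X)-p_-(X)|=1-2\delta$, the triangle inequality gives
$$\sum_\pm\mathbb E_\pm|g_n-p_\pm(X)|\ge(1-2\delta)(1-o(1)).\qquad∎$$
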